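\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PS}{\mathcal{P}_S}
\newcommand{\amin}{\alpha_{\min}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{A Short Proof of a Corrected Recovery Theorem\\ for the Reed-Muller Sieve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calderbank, Howard and Jafarpour stated that chirp reconstruction with an $N\times\C$ Reed-Muller sieve finds a random support of size $k$ with probability $1-3/\C$, with squared error $O(k\sigma^2\log\C)$ in the measurement domain. As printed, their theorem is false. There is a noisy counterexample with a single real nonzero entry, and there is a second counterexample without noise. This paper gives a short, elementary proof of the whole conclusion, for the same matrix and algorithm, under corrected hypotheses. The proof identifies chirp reconstruction with thresholding, controls all indices with one martingale, and bounds the error by counting small eigenvalues. For complex signals and sieves of fixed order, each corrected hypothesis is sharp up to a constant factor.
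\end{abstract}

\section{Introduction}

Compressed sensing asks how much can be learned about a sparse vector $\alpha$ from a short list of noisy linear measurements. The Reed-Muller sieve of Calderbank, Howard and Jafarpour \cite{CHJ} is an explicit $N\times\C$ measurement matrix $\Phi$ whose columns are binary chirps. Its decoder averages the shift-and-multiply test of \cite{HCS} over all shifts. The main theorem of \cite{CHJ}, Theorem~2 there, asserts that this decoder finds a uniformly random support when the nonzero values are fixed and both the data and the measurements carry Gaussian noise. It also bounds the error of the least squares fit.

That theorem cannot be proved at its printed strength, because it is false. We keep its conclusion and change its hypotheses in three places. In the required number of measurements, $\sqrt{\log\C}$ becomes $\log\C$. The permitted noise level becomes a constant times $\amin/\sqrt{\log\C}$, where $\amin$ is the smallest nonzero magnitude. Finally, we bound the sum of the entries of $\alpha$. The last condition is automatic when $\C>N$, for almost every choice of the field basis used to build the sieve.

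The closest earlier result is the analysis of one-step thresholding by Bajwa, Calderbank and Jafarpour \cite[Theorem 4]{BCJ}; signals with random signs had been treated in \cite{SV}. Our first two hypotheses agree with those of \cite{BCJ} up to constants, and we follow their plan of applying a martingale inequality to the random support. Their theorem requires average coherence at most $N^{-1/2}$ times the worst-case coherence, which fails for large sieves of fixed order (Remark~\ref{rem:nu}). It also requires white noise. The sieve is not a tight frame, as Calderbank and Jafarpour observed \cite{CJ}, so it colors the data noise. Their remedy is to delete rows, whereas we leave the matrix unchanged. A later report \cite{CHJK} returns to the sieve and announces the range $k=\tilde O(N)$. We have not examined its proofs and make no claim about them.

The proof is shortened in three ways. First, the statistic computed by the decoder is exactly $N^{-1/2}|\varphi_Q^\dag f|^2$, where $\varphi_Q$ is a column and $f$ is the measurement vector. Taking its square root makes the problem linear. This removes the double Gauss sums, the concentration inequality for quadratic forms, and the signal--noise cross terms of \cite{CHJ}. Second, once the diagonal of the Gram matrix is set to zero, a single martingale with explicit increments covers indices inside and outside the support. These are separate estimates in \cite{CHJ,BCJ}. Third, we never show that the selected columns are well conditioned. The error bound for thresholding in \cite{BCM}, which concerns the coefficients themselves, does this with Tropp's theorem on random submatrices \cite{Tropp}. In the measurement domain a Frobenius norm estimate is enough.

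We use only the standard properties of Delsarte-Goethals sets and textbook inequalities. Sections~\ref{sec:avg} and~\ref{sec:limits} discuss the hypotheses and are not needed for the proof of the main theorem.

\section{Coherence and Random Supports}

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. Let $\Phi$ be an $N\times\C$ matrix with unit columns $\varphi_Q$. Put $G=\Phi^\dag\Phi$ and $A=G-I$. Let $\mu$ be an upper bound for the worst-case coherence $\max|A_{QP}|$, and define the average coherence $\nu$ by
\[
b_Q=\frac1\C\sum_PA_{QP},\qquad \nu=\max_Q|b_Q|.
\]

The signal model is that of \cite{CHJ}. Fix nonzero real or complex numbers $\alpha_1,\dots,\alpha_k$ and put $\amin=\min_j|\alpha_j|$. Draw column indices $\pi_1,\dots,\pi_k$ uniformly without replacement. The vector $\alpha$ has the value $\alpha_j$ at $\pi_j$ and vanishes outside $S=\{\pi_1,\dots,\pi_k\}$. We observe
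\[
f=\Phi\alpha+u,\qquad u=\Phi\varsigma+e.
\]
The entries of the data noise $\varsigma$ and the measurement noise $e$ are centered Gaussians, real or circular complex, with variances $\sigma_d^2$ and $\sigma_m^2$. They are independent of each other and of the $\pi_j$. Put $\sigma^2=\sigma_m^2+\frac\C N\sigma_d^2$.

\begin{proposition}\label{prop:sample}
If $k\le\C/200$, then for every index $Q$ and every $t>0$,
\[
\Pr\Big[\Big|(A\alpha)_Q-b_Q\sum_j\alpha_j\Big|\ge t\Big]\le8\exp\Big(-\frac{5t^2}{12\mu^2\|\alpha\|^2}\Big).
\]
\end{proposition}

\begin{IEEEproof}
Let $g_j$ be the mean of $A_{QP}$ over $P\notin\{\pi_1,\dots,\pi_j\}$, and let $D_j=A_{Q\pi_j}-g_{j-1}$. Then $g_0=b_Q$ and $g_j=g_{j-1}-D_j/(\C-j)$. The quantity to be bounded is therefore
\[
Y=\sum_j\alpha_j(A_{Q\pi_j}-b_Q)=\sum_jw_jD_j,\qquad w_j=\alpha_j-\frac1{\C-j}\sum_{l>j}\alpha_l.
\]
By Cauchy--Schwarz, $\|w\|\le(1+\frac k{\C-k})\|\alpha\|\le\|\alpha\|/0.995$.

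Fix $\omega$ with $|\omega|=1$. Given $\pi_1,\dots,\pi_{j-1}$, the variable $\re(\omega w_jD_j)$ is centered and lies in an interval of length $2\mu|w_j|$. Hoeffding's lemma \cite{Hoeffding} says that a centered variable $X$ in an interval of length $2c$ satisfies $\E\exp(\lambda X)\le\exp(\lambda^2c^2/2)$. Applying it $k$ times and then using Markov's inequality gives
\[
\Pr[\re(\omega Y)\ge s]\le\exp\big(-s^2/(2\mu^2\|w\|^2)\big)\qquad(s>0).
\]
If $|Y|\ge t$, then $\re(\omega Y)\ge t\cos\frac\pi8$ for some eighth root of unity $\omega$. Finally, $\frac12(0.995\cos\frac\pi8)^2>\frac5{12}$.
\end{IEEEproof}

\begin{remark}
Martingales for sampling without replacement go back to Serfling \cite{Serfling}. The decomposition above appears in Barber \cite[Appendix A]{Barber}, who builds on \cite{WR}. Since $A_{QQ}=0$, we need not ask whether $Q$ belongs to $S$.
\end{remark}

The following standard bound handles both of our noise estimates.

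\begin{proposition}\label{prop:gauss}
If $X$ is a centered Gaussian vector with any covariance and $\E\|X\|^2\le v$, then $\Pr[\|X\|>t]\le3\exp(-4t^2/(9v))$ for $t>0$.
\end{proposition}

\begin{IEEEproof}
View $X$ as a real vector and diagonalize its covariance. Then $\|X\|^2/v$ is at most a convex combination of squares $\eta_j^2$ of standard normal variables. By convexity, $\E\exp(4\|X\|^2/(9v))\le\E\exp(4\eta_1^2/9)=3$. Apply Markov's inequality.
\end{IEEEproof}

\section{The Geometry of the Sieve}

Let $m$ be odd, let $0\le r\le(m-1)/2$, and put $N=2^m$ and $\C=N^{r+1}$. A basis $\beta_1,\dots,\beta_m$ identifies the field $\mathbb F_N$ with the binary row vectors of length $m$. The Delsarte-Goethals set $DG(m,r)$ consists of the binary symmetric matrices of the bilinear forms
\[
\Tr\Big(t_0xy+\sum_{j=1}^rt_j\big(x^{2^j}y+xy^{2^j}\big)\Big),\qquad t_0,\dots,t_r\in\mathbb F_N.
\]
It is a binary vector space of size $\C$ whose nonzero members have rank at least $m-2r$; see \cite{DG} and \cite[Section II-C]{CJ}. It contains the Kerdock set $DG(m,0)$. The normalized sieve has the columns
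\[
\varphi_Q(x)=N^{-1/2}\,i^{xQx^\top},\qquad Q\in DG(m,r),\quad x\in\mathbb F_2^m,
\]
with exponents computed modulo $4$. If $x+a$ denotes the binary sum, then symmetry of $Q$ gives
\begin{equation}\label{eq:polar}
(x+a)Q(x+a)^\top\equiv xQx^\top+aQa^\top+2aQx^\top\pmod4.
\end{equation}

The statistic used in \cite{CHJ} to test the index $Q$ is
\begin{equation}\label{eq:stat}
\Lambda_Q(f)=\frac1N\sum_ai^{-aQa^\top}\Gamma_a^{aQ}(f),\qquad
\Gamma_a^\ell(f)=\frac1{\sqrt N}\sum_x(-1)^{\ell x^\top}f(x+a)\overline{f(x)}.
\end{equation}
The classical device of squaring a Gauss sum evaluates it.

\begin{lemma}\label{lem:id}
For every $f\in\mathbb C^N$ we have $\sqrt N\,\Lambda_Q(f)=|\varphi_Q^\dag f|^2$.
\end{lemma}

\begin{IEEEproof}
In $|\varphi_Q^\dag f|^2=\frac1N\sum_{x,y}i^{xQx^\top-yQy^\top}f(y)\overline{f(x)}$, substitute $y=x+a$ and use \eqref{eq:polar}.
\end{IEEEproof}

The same identity gives the two facts about $G$ that the main proof needs.

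\begin{lemma}\label{lem:gram}
We may take $\mu=2^r/\sqrt N$. Moreover, $\sum_P|G_{QP}|^2\le2\C/N$ for every $Q$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:polar}, $\Gamma_a^\ell(\varphi_P)$ equals $N^{-1/2}i^{aPa^\top}$ when $\ell=aP$ and vanishes otherwise. Lemma~\ref{lem:id} gives
\begin{equation}\label{eq:gram}
|G_{QP}|^2=\frac1N\sum_{a:\,aP=aQ}i^{aPa^\top-aQa^\top}.
\end{equation}
For $P\ne Q$ there are at most $4^r$ terms, which proves the first claim. For $a\ne0$ the linear map $P\mapsto aP$ is injective on the Kerdock set, and hence onto $\mathbb F_2^m$. So each $a\neq0$ occurs in \eqref{eq:gram} for exactly $\C/N$ matrices $P$. As $P$ varies, the total number of terms is $\C+(N-1)\C/N\le2\C$.
\end{IEEEproof}

From now on $\mu=2^r/\sqrt N$, so that $\mu^{-2}=N^{1-2r/m}$.

\subsection{Average Coherence}\label{sec:avg}

Our bound on $\nu$ depends on the basis, which \cite{CHJ} does not specify. Write $|x|$ for Hamming weight, and put
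\[
F(x)=\sum_{j\ne l}x_jx_l\beta_j^2\beta_l,\qquad W=\sum_{x:\ |x|\ge2,\ F(x)=0}2^{-|x|/2}.
\]
Call the basis \emph{good} if $W\le m$. This can be checked with $N$ evaluations of $F$. The same cubic is used in \cite{CJ} to locate rows that are not orthogonal.

\begin{lemma}\label{lem:avg}
Let $m\ge9$ and $r\ge1$. If the basis is good, then $\nu\le1.9\,m/N$. At most a fraction $N^{-1/5}$ of all ordered bases fail to be good. At most $3N^{4/5}$ of the $N^{1-o(1)}$ primitive elements $\xi$ give a basis $1,\xi,\dots,\xi^{m-1}$ that fails to be good.
\end{lemma}

\begin{IEEEproof}
Let $\kappa(x)$ be the mean of $i^{xPx^\top}$ over $P$, so that $b_Q=\frac1N\sum_xi^{-xQx^\top}\kappa(x)-\frac1\C$. We have
\[
i^{xPx^\top}=\chi_x(P)\prod_ji^{x_jP_{jj}},\qquad\chi_x(P)=(-1)^{\sum_{j<l}x_jx_lP_{jl}}.
\]
The diagonal entries $P_{jj}=\Tr(t_0\beta_j^2)$ are independent uniform bits, because the $\beta_j^2$ form a basis. If the character $\chi_x$ is nontrivial on the subspace with zero diagonal, then $\kappa(x)=0$. Varying $t_1$ shows that this happens whenever $F(x)\ne0$. If instead $\chi_x$ is trivial on that subspace, it is a character of the diagonal. Then $\kappa(x)=\prod_j\frac12(1\pm i^{x_j})$, which has modulus at most $2^{-|x|/2}$. For a good basis it follows that
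\[
N\nu\le1+m/\sqrt2+W+N/\C\le1.9\,m.
\]

Now fix $x$ with $|x|\ge2$, and fix $j$ with $x_j=1$. In a random basis, given the other elements, $\beta_j$ is uniform on $N/2$ values. As a function of $\beta_j$, $F(x)$ is quadratic with leading coefficient $\sum_{l\ne j}x_l\beta_l\ne0$. So $\Pr[F(x)=0]\le4/N$. Since $\sum_x2^{-|x|/2}=(1+2^{-1/2})^m\le N^{4/5}$, we get $\E W\le4N^{-1/5}$, and Markov's inequality applies.

For a basis of powers, $F(x)$ is a polynomial in $\xi$ of degree less than $3m$. It is nonzero, because if $a<b$ are the two smallest exponents selected by $x$, then $\xi^{2a+b}$ occurs exactly once. The sum of $W$ over all primitive $\xi$ is thus at most $3mN^{4/5}$, which gives the last claim.
\end{IEEEproof}

\begin{remark}\label{rem:nu}
For every $r$ and every basis, $\kappa(0)=1$ and $\kappa(x)=(1+i)/2$ when $|x|=1$. The mean of $b_Q$ over $Q$ is $\frac1N\sum_x|\kappa(x)|^2-\frac1\C$, so $\nu\ge m/(2N)$. Hence Lemma~\ref{lem:avg} has the right order. In particular, the value $1/(\C-1)$ used for the average coherence in \cite{CHJ} is incorrect, and the condition $\nu\le\mu/\sqrt N$ of \cite{BCJ} fails when $m>2^{r+1}$.
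\end{remark}

\section{Chirp Reconstruction as Thresholding}

\begin{algorithm}
\caption{Chirp reconstruction \cite{CHJ}}
\begin{algorithmic}[1]
\STATE Compute the statistics $\Lambda_Q(f)$ of \eqref{eq:stat}.
\STATE Let $\hat S$ consist of the $k$ indices with the largest $|\Lambda_Q(f)|$.
\STATE Return a vector $\hat\alpha$ supported on $\hat S$ that minimizes $\|f-\Phi\hat\alpha\|$.
\end{algorithmic}
\end{algorithm}

Write $\Phi_S$ for the columns indexed by $S$, and $\PS$ for the orthogonal projection onto their span. In \cite{CHJ} the last step is written as $(\Phi_{\hat S}^\dag\Phi_{\hat S})^{-1}\Phi_{\hat S}^\dag f$, which is the minimizer whenever the inverse exists. Our result holds for every minimizer.

The hypotheses printed in \cite[Theorem 2]{CHJ} are $k\le\C/2$ and
\begin{equation}\label{eq:printed}
N^{1-\frac{2r}m}\ge\frac{36\sqrt{\log\C}\,\|\alpha\|^2}{\amin^2},\qquad
\sigma\le\frac{\amin^2\,N^{\frac12-\frac{2r}m}}{36\,\|\alpha\|\log\C}.
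\end{equation}
Section~\ref{sec:limits} shows that both inequalities in \eqref{eq:printed} are too weak. The next theorem has the conclusion claimed there, with the unspecified constant equal to $50$.

\begin{theorem}\label{thm:main}
Let $\Phi$ be the normalized $DG(m,r)$ sieve in any basis. Suppose that
\begin{align}
N^{1-\frac{2r}m}&\ge\frac{36\log\C\,\|\alpha\|^2}{\amin^2},\tag{C1}\label{C1}\\
\sigma&\le\frac{\amin}{36\sqrt{\log\C}},\tag{C2}\label{C2}\\
\nu\,\Big|\sum_j\alpha_j\Big|&\le\frac{\amin}{100}.\tag{C3}\label{C3}
\end{align}
Then with probability at least $1-3/\C$, chirp reconstruction gives $\hat S=S$ and
\[
\|\Phi(\alpha-\hat\alpha)\|^2\le50\,k\log\C\,\Big(\frac\C N\sigma_d^2+\sigma_m^2\Big).
\]
\end{theorem}

Condition \eqref{C1} forces $N\ge36\log N$, and so $m\ge9$. Since $k\amin^2\le\|\alpha\|^2$, it also gives
\begin{equation}\label{eq:sizes}
\C\ge512,\qquad k\mu^2\log\C\le1/36,\qquad k\le\C/200.
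\end{equation}
The theorem follows from two lemmas, which are proved in Sections~\ref{sec:peaks} and~\ref{sec:noise}.

\begin{lemma}\label{lem:peaks}
Under \eqref{C1}--\eqref{C3}, $\|\Phi^\dag f-\alpha\|_\infty<\amin/2$ with probability at least $1-2/\C$.
\end{lemma}

\begin{lemma}\label{lem:noise}
Under \eqref{C1}, $\|\PS u\|^2\le50k\sigma^2\log\C$ with probability at least $1-1/\C$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
On the event of Lemma~\ref{lem:peaks}, $|\varphi_Q^\dag f|$ is greater than $\amin/2$ on $S$ and less than $\amin/2$ off $S$. By Lemma~\ref{lem:id} the algorithm ranks the indices by this quantity, so $\hat S=S$. Then $\Phi\hat\alpha=\PS f=\Phi\alpha+\PS u$, and Lemma~\ref{lem:noise} bounds the error.
\end{IEEEproof}

\begin{corollary}\label{cor}
If $r\ge1$ and the basis is good, then Theorem~\ref{thm:main} holds without \eqref{C3}.
\end{corollary}

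\begin{IEEEproof}
We have $|\sum_j\alpha_j|\le\|\alpha\|^2/\amin$ and $\log\C\ge2m\log2$. Lemma~\ref{lem:avg} and \eqref{C1} give
\[
\nu\Big|\sum_j\alpha_j\Big|\le\frac{1.9\,m\,\amin}{36\cdot4^r\log\C}\le\frac{1.9\,\amin}{288\log2}<\frac{\amin}{100}.
\]
\end{IEEEproof}

\begin{remark}
If the factor $N^{1/2}$ is deleted from the noise condition in \eqref{eq:printed}, that condition implies \eqref{C2}. So \eqref{C2} also covers the reading in which the printed $\sigma^2$ stands for the total noise energy $\E\|u\|^2$.
\end{remark}

\begin{remark}
By Lemma~\ref{lem:id}, testing one index takes one inner product of length $N$. The cost of local detection given in \cite{CHJ} is $N^2\log N$.
\end{remark}

\section{The Separation of Peaks}\label{sec:peaks}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:peaks}]
We have $\Phi^\dag f-\alpha=A\alpha+\Phi^\dag u$. Condition \eqref{C1} reads $\amin^2\ge36\mu^2\|\alpha\|^2\log\C$. By Proposition~\ref{prop:sample} and a union bound,
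\begin{equation}\label{eq:interference}
\Big|(A\alpha)_Q-b_Q\sum_j\alpha_j\Big|<0.4\,\amin\quad\text{for all }Q,
\end{equation}
except with probability at most $8\,\C^{1-2.4}\le1/\C$.

Lemma~\ref{lem:gram} gives $\E|\varphi_Q^\dag u|^2=\sigma_m^2+\sigma_d^2\sum_P|G_{QP}|^2\le2\sigma^2$. By Proposition~\ref{prop:gauss} and \eqref{C2}, we have $\|\Phi^\dag u\|_\infty\le0.09\,\amin$ except with probability at most $3\,\C^{1-2.3}\le1/\C$.

Finally, $|b_Q\sum_j\alpha_j|\le0.01\,\amin$ by \eqref{C3}. The three bounds add up to $\amin/2$.
\end{IEEEproof}

\section{Projected Noise}\label{sec:noise}

A small eigenvalue of $\Phi_S\Phi_S^\dag$ may let $\PS$ pick up a direction in which the colored noise is strong. We show that there are too few such eigenvalues to matter.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:noise}]
Fix $Q$. By Lemma~\ref{lem:gram}, the numbers $y_P=|A_{QP}|^2/\mu^2$ lie in $[0,1]$ and have mean at most $2/(N\mu^2)$. Maclaurin's inequality says that the average product over $k$-subsets of a list of nonnegative numbers is at most the $k$th power of the mean of the list. Together with $\exp(y_P)\le1+2y_P$, it gives $\E\exp(\sum_{P\in S}y_P)\le\exp(4k/(N\mu^2))$. By Markov's inequality and a union bound, except with probability $\C^{-2}$, every $Q$ satisfies $\sum_{P\in S}|A_{QP}|^2\le4k/N+3\mu^2\log\C$. Summing over $Q\in S$ and using \eqref{eq:sizes}, we obtain
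\begin{equation}\label{eq:frob}
\|\Phi_S^\dag\Phi_S-I\|_F^2\le\frac{4k^2}N+\frac1{12}.
\end{equation}

Fix such an $S$. Let $\Pi$ be the spectral projection of $\Phi_S\Phi_S^\dag$ for the eigenvalues in $(0,\frac12)$, and let $d$ be its rank. Each of these eigenvalues contributes at least $\frac14$ to the left side of \eqref{eq:frob}, so $d\le16k^2/N+\frac13$. Either $d=0$ or $\frac13\le\frac d3$, and in both cases $d\le24k^2/N$.

Comparing eigenvalues shows that $\PS\preceq2\Phi_S\Phi_S^\dag+\Pi$. Lemma~\ref{lem:gram} gives $\|\Phi\Phi^\dag\|_F^2=\|G\|_F^2\le2\C^2/N$. Hence, by Cauchy--Schwarz,
\[
\tr(\PS\Phi\Phi^\dag)\le2\sum_{Q\in S}\sum_P|G_{QP}|^2+\sqrt d\,\|G\|_F\le(4+\sqrt{48})\frac{k\C}N\le\frac{11k\C}N.
\]
Given $S$, the Gaussian vector $\PS u$ therefore satisfies
\[
\E\|\PS u\|^2\le k\sigma_m^2+\sigma_d^2\tr(\PS\Phi\Phi^\dag)\le11k\sigma^2.
\]
By Proposition~\ref{prop:gauss}, $\|\PS u\|^2$ exceeds $50k\sigma^2\log\C$ with probability at most $3\C^{-2}$. The total failure probability is at most $4\C^{-2}\le1/\C$.
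\end{IEEEproof}

This completes the proof of Theorem~\ref{thm:main}.

\section{The Limits of Chirp Reconstruction}\label{sec:limits}

Write $z=\Phi^\dag f$. By Lemma~\ref{lem:id}, recovery fails as soon as $|z_Q|>|z_P|$ for some $Q\notin S$ and $P\in S$. In the first two propositions the basis is arbitrary, $r$ is fixed and $m\to\infty$. Both examples satisfy $k\le\C/2$ and \eqref{eq:printed} for large $m$, and both fail with probability much larger than $3/\C$. Each therefore disproves \cite[Theorem 2]{CHJ}. They also show that \eqref{C2} and \eqref{C1}, respectively, cannot be relaxed by an unbounded factor.

\begin{proposition}\label{prop:c2}
Let $k=1$, $\alpha_1=1$, $\sigma_d=0$ and $\sigma_m=6/\sqrt{\log\C}$. Then recovery fails with probability at least $\C^{-4/9-o(1)}$.
\end{proposition}

\begin{IEEEproof}
Condition on $\pi_1=P\ne0$, and take $m$ so large that $\mu\le\frac12$. The column $\varphi_0$ is real, so $X=\re(\varphi_0^\dag e)$ is independent of $e'=e-X\varphi_0$. The variance of $X$ is at least $18/\log\C$, which gives $\Pr[X\ge4]\ge\C^{-4/9-o(1)}$. Also $\E|\varphi_P^\dag e'|^2\le\sigma_m^2$, so $|\varphi_P^\dag e'|\le\frac14$ with probability $1-o(1)$. When both events occur,
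\[
|z_P|=|1+XG_{P0}+\varphi_P^\dag e'|\le\tfrac54+\tfrac X2<X-\tfrac12\le|z_0|.
\]
\end{IEEEproof}

The printed hypotheses also allow $\sigma_m=1$. The same argument, with $X\ge8$ and $|\varphi_P^\dag e'|\le2$, then gives a failure probability bounded away from zero.

\begin{proposition}\label{prop:c1}
For large $m$ there are complex values $\alpha_1,\dots,\alpha_k$, with $k=O(\log\C)$ and $\|\alpha\|^2/\amin^2=O_r(N/\log\C)$, for which noiseless recovery fails with probability $\Omega_r(\C^{-1/2})$. When $r=0$ the values can be taken real.
\end{proposition}

\begin{IEEEproof}
We arrange for the interference to cancel one peak exactly. By \eqref{eq:polar}, the summand in \eqref{eq:gram} is a character of the subspace $\{a:aP=aQ\}$. So for $P\ne Q$, the Gaussian integer $NG_{QP}$ is either zero or has norm $2^{m+j}$ with $0\le j\le2r$. In the latter case it is a unit times $(1+i)^{m+j}$. Thus the entries of $A$ take at most $4(2r+1)$ nonzero values. They lie in the lattice $\mathcal L=N^{-1}(1+i)^m\mathbb Z[i]$, whose nonzero points have modulus at least $N^{-1/2}$.

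At least $\C^2/2^{2r+1}$ entries of $A$ are nonzero. For $r=0$ this follows from \eqref{eq:gram}. For $r\ge1$ it follows from $|A_{QP}|\le\mu$ and $\|A\|_F^2\ge\C^2/N-\C$, which holds because $G$ has trace $\C$ and rank at most $N$. Hence some value $\gamma\ne0$ occurs at least $p\,\C^2$ times in $A$, where $p=2^{-2r-3}/(2r+1)$. Call a row \emph{rich} if it contains $\gamma$ at least $p\,\C/2$ times. There are at least $p\,\C/2$ rich rows.

Put $n=\lfloor\log\C/(2\log(4/p))\rfloor$ and $k=n+1$, and take
\[
\alpha_1=\dots=\alpha_n=-\frac1{n\gamma},\qquad\alpha_k=1.
\]
For large $m$ we have $\amin=1$ and $\|\alpha\|^2\le1+N/n$. With probability at least $\frac p2(\frac p4)^n\ge\frac p2\C^{-1/2}$, the row $\pi_k$ is rich and $G_{\pi_k\pi_j}=\gamma$ for all $j\le n$. On this event $z_{\pi_k}=0$.

To exclude a tie, choose $Q\notin S$ with $G_{\pi_kQ}=\gamma$. Then $z_Q=\bar\gamma-\lambda/(n\gamma)$ for some $\lambda\in\mathcal L$. This is nonzero because $0<n|\gamma|^2<N^{-1/2}$. So recovery fails.

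Now let $r=0$. The off-diagonal entries are $\pm\gamma$ and $\pm\bar\gamma$, where $\gamma=(1+i)/\sqrt{2N}$. Since $G$ is Hermitian, drawing $Q\to P$ when $G_{QP}=\pm\gamma$ defines a tournament. Any $s$ vertices include one of outdegree at least $(s-1)/2$. So at most $\C/5+1$ vertices have outdegree below $\C/10$, and the same holds for indegree. Hence there are signs $\epsilon,\epsilon'$ such that at least $\C/8$ rows contain each of $\epsilon\gamma$ and $\epsilon'\bar\gamma$ at least $\C/20$ times.

Take $n=2\lfloor(\log\C)/16\rfloor$, $k=n+1$ and $\alpha_k=1$. Give half of the other entries the value $-\epsilon\sqrt{2N}/n$, and half the value $-\epsilon'\sqrt{2N}/n$. Then $\|\alpha\|^2=1+2N/n$. As before, $z_{\pi_k}=0$ with probability at least $40^{-n}/8\ge\C^{-1/2}/8$. For $Q\notin S$ we have $z_Q\in G_{Q\pi_k}+(\sqrt{2N}/n)\mathcal L$, and this set omits zero because $|G_{Q\pi_k}|=N^{-1/2}<\sqrt2/n$.
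\end{IEEEproof}

It remains to account for \eqref{C3}. Let $K=N^{1-2r/m}/(36\log\C)$ be the bound that \eqref{C1} places on $\|\alpha\|^2/\amin^2$.

\begin{proposition}\label{prop:c3}
For any sieve, suppose that an integer $k\le K$ satisfies $(k-1)\nu\ge2$. Then there is a complex $\omega$ with $|\omega|=1$ such that noiseless recovery of the $k$ values $1,\dots,1,\omega$ fails with probability at least $1/50$.
\end{proposition}

\begin{IEEEproof}
Choose $\omega$ uniformly on the unit circle, independently of the support. Put $M=(k-1)\nu$ and fix $R$ with $|b_R|=\nu$. Condition \eqref{C1} holds, and $\nu\le\mu<0.05$ by \eqref{eq:sizes}. The bound \eqref{eq:interference} used only \eqref{C1}. So with probability at least $1-1/\C$,
\[
|(z-\alpha)_Q-(k-1)b_Q|<0.45\quad\text{for all }Q.
\]
Let $y=(k-1)b_{\pi_k}$. Since $|y|\le M$ and $M\ge2$, some $\omega_0$ of modulus one has $|y+\omega_0|\le M-1$. We have $|\omega-\omega_0|\le0.1$ with probability more than $0.03$, and $R\in S$ with probability at most $0.005$. So with probability at least $0.03-0.005-1/\C>1/50$, the index $R$ lies outside $S$ and
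\[
|z_{\pi_k}|<(M-0.9)+0.45=M-0.45<|z_R|.
\]
Some fixed $\omega$ has a failure probability at least as large as this average.
\end{IEEEproof}

If there is no such $k$, then $K\nu\le4$, and \eqref{C3} follows from \eqref{C1} once the constant $36$ is multiplied by $400$. Thus, for each sieve, \eqref{C3} is either redundant up to an absolute constant or cannot be omitted for complex signals. Corollary~\ref{cor} shows that it is redundant when $r\ge1$ and the basis is good. We have not determined which alternative holds for the remaining bases, or for the square sieve $r=0$.

\section{Conclusion}

Chirp reconstruction averaged over all shifts ranks the columns by their correlation with the measurements. Its analysis then needs only a tail bound for a linear sum and a bound on the projected noise. This gives the support recovery and error estimate announced in \cite{CHJ}, with probability $1-3/\C$, under \eqref{C1}--\eqref{C3}. The hypotheses printed there do not suffice. For fixed $r\ge1$, a good basis and entries of comparable size, the corrected theorem covers sparsity of order $N/\log N$ with no assumption on the signs or phases of the entries.

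\end{document}
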